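# Why Are Inliers Memorized First? A One-Induction Proof via Residual Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised outlier detection must find anomalies in data that carry no labels. A useful signal for this task is the *inlier-memorization (IM) effect*, the tendency of a network to fit normal samples first. Kim and Kim recently gave a theorem describing this effect for an autoencoder on clustered data. Their proof analyzes an idealized training run and then compares the real run with it. In this work, we prove the theorem by one induction along the real run. The key step is to split the residual into a geometrically decaying part and an error, and to linearize only along the first. The proof consists of two short lemmas and gives the full quantitative statement, with a wider range of learning rates and a smaller error bound. We also show that the original hypotheses exclude the well-separated outliers that the theorem concerns. Our proof does not use this fact, and it yields a separation criterion that such outliers can satisfy.

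## 1 Introduction

Outlier detection (OD) is the problem of recognizing the few samples that do not follow the pattern of the rest. In its unsupervised form, the learner trains on a mixture of inliers and outliers without knowing which is which.

One successful approach stops training early and ranks the samples by their loss [2, 3, 4]. It relies on the *inlier-memorization (IM) effect*: the losses of inliers fall before those of outliers. Kim and Kim [1] analyzed this effect for a single-hidden-layer autoencoder trained by gradient descent (GD). Their main theorem gives an interval of iterations on which well-separated outliers have larger loss than all inliers, and describes how the interval depends on the data and the initialization.

Their argument passes through eight auxiliary results. It introduces a second GD sequence, in which each input is replaced by its cluster center. It proves convergence of that sequence using subspace projections and averaged Jacobians, and then bounds the distance between the two sequences by a further induction.

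In this work, we show that the second sequence is unnecessary. A direct analysis faces one obstacle. The linearization error of a GD step is quadratic in the residual, and the learning rate controls it only while the residual stays near its initial size, which is not guaranteed on the real data. We therefore truncate the residual at a geometrically decreasing level and count the excess as gradient error. The truncated part always contracts, and a single scalar sequence pays for everything else.

Section 2 discusses earlier work. Section 3 gives the setting and the theorem, Section 4 examines its hypotheses, and Section 5 concludes. The proof of the theorem is in Appendices A.1–A.3. We make two contributions:

- ⋄ We prove the main theorem of [1] in its full quantitative form by a single induction, with no reference trajectory, subspace projections, or averaged Jacobians.
- ⋄ We show that no well-separated outlier exists under the hypotheses of that theorem, and derive from the same induction a criterion that does cover such outliers.

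## 2 Related Works

The IM effect was identified in ODIM [2] and developed into stronger detectors in ALTBI [3] and IMBoost [4]. The related notion of inlier priority appears in [5] and is studied through per-sample gradients in GradStop [6]. The closest work to ours is [1], which contains the only earlier proof of the theorem that we know of. We take the model and the constants from there. The two Lipschitz estimates (A.3) are also theirs, and we reprove them.

The proof in [1] follows the analysis of label noise by Li, Soltanolkotabi and Oymak [7]. From these works we keep the idea of evaluating the network at the cluster centers, where corruptions are averaged. Comparison with a reference trajectory is also used elsewhere, for example with a linearized model in [8].

Our induction is closer to two results in optimization. Oymak and Soltanolkotabi [9] control the residual and the distance from initialization together for exact GD. Stonyakin, Kuruzov and Polyak [10] bound the objective and this distance for inexact GD, assuming a fixed smoothness constant and a uniform bound on the gradient error. Here the available bounds on both smoothness and gradient error grow with the residual. The splitting step handles this growth without strengthening the hypotheses of [1].

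## 3 A Direct Analysis of the Inlier-Memorization Effect

### 3.1 Preliminaries and Problem Setup

We write $\|\cdot\|$ for the Euclidean and operator norms. Weight matrices are identified with vectors and measured in the Frobenius norm $\|\cdot\|_F$.

**Data Distribution.** The samples are
$$x_i=\widetilde x_i+\xi_i+o_i\in\mathbb R^p,\qquad \widetilde x_i=\mu_{g(i)},\qquad i\in[n],$$
with centers $\mu_1,\dots,\mu_K$ and $K\ge2$. The cluster $\Lambda_k=g^{-1}(k)$ has $n_k\ge1$ elements, and $n_{\min},n_{\max}$ are the extreme cluster sizes. Put $\delta=\min_{a\ne b}\|\mu_a-\mu_b\|$. The outliers are indexed by $\mathcal O=\{i:o_i\neq0\}$, and an outlier is *well-separated* if $\|o_i\|>\delta+2\varepsilon_c$, with $\varepsilon_c$ as below. The vectors $X,\widetilde X\in\mathbb R^{np}$ stack the $x_i$ and the $\widetilde x_i$.

**Assumption 3.1 (Bounded perturbations).** For all $i$ and $k$, we have $\|\xi_i\|\le\varepsilon_c$, $\|o_i\|\le\varepsilon_o$ and $|\mathcal O\cap\Lambda_k|\le\rho n_k$. Here $\rho>0$ and $\nu:=\varepsilon_c+\rho\varepsilon_o>0$.

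**Model Setup.** The autoencoder is $F_W(x)=A\phi(Wx)$, with a fixed decoder $A\in\mathbb R^{p\times H}$ and a trainable encoder $W\in\mathbb R^{H\times p}$. The vector $\mathcal F_W(X)$ stacks the outputs $F_W(x_i)$. Let $J_c(W)$ be the Jacobian of $W\mapsto(F_W(\mu_k))_{k\in[K]}$, and let $\mathcal D=\{W:\|W-W_0\|_F\le R_{\rm loc}\}$.

**Assumption 3.2 (Activation).** Everywhere, $|\phi'|\le B_1$ and $|\phi''|\le B_2$.

**Assumption 3.3 (Jacobian at the centers).** There are $\alpha_c,\beta_c,L_c>0$ such that, on $\mathcal D$, the map $J_c$ is $L_c$-Lipschitz and $\alpha_c\|z\|\le\|J_c(W)^\top z\|\le\beta_c\|z\|$ for all $z$.

**Training via Gradient Descent.** Starting from $W_0$, we iterate
$$W_{\tau+1}=W_\tau-\eta\nabla\mathcal L(W_\tau),\qquad \mathcal L(W)=\tfrac12\|\mathcal F_W(X)-X\|^2 .$$

**Constants.** Let $\widetilde R_0=\|\mathcal F_{W_0}(\widetilde X)-\widetilde X\|$, $R_W=\|W_0\|_F+R_{\rm loc}$ and $R_\mu=\max_k\|\mu_k\|$. Define
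$$
\begin{gathered}
\alpha=\sqrt{n_{\min}}\,\alpha_c,\qquad \beta=\sqrt{n_{\max}}\,\beta_c,\qquad L=\sqrt{n_{\max}}\,L_c,\\
\widehat R_0=\widetilde R_0+\sqrt n\,\varepsilon_c+\sqrt{\rho n}\,\varepsilon_o,\qquad s=\sqrt n\,(\varepsilon_c+\varepsilon_o),\\
\ell_f=\|A\|B_1R_W,\qquad \ell_J=\|A\|(B_1+B_2R_WR_\mu),\qquad \Delta_J=\ell_Js,\\
\kappa=\beta(\beta+\Delta_J),\qquad \gamma=\Delta_J\widehat R_0+(\beta+\Delta_J)\ell_fs .
\end{gathered}
$$
Both $\widehat R_0$ and $\gamma$ are positive, since $\nu>0$ and $\alpha_c>0$. In terms of the training time $t=\eta\tau$, put
$$\Delta(t)=\gamma te^{\kappa t},\qquad \zeta(t)=\ell_f(\varepsilon_c+\varepsilon_o)+\beta\Delta(t),\qquad t_\star=\frac2{\alpha^2}\log_+\frac{\widehat R_0}{\nu}.$$

### 3.2 Theoretical Analysis

The theorem involves a step-size condition, a radius condition and a margin condition:
$$0<\eta\le\min\Big\{\frac1{\beta^2},\frac{\alpha^2}{L\beta^2\widehat R_0}\Big\},\tag{S}$$
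$$\Delta(t)+\frac{2\beta}{\alpha^2}\widehat R_0\le R_{\rm loc},\tag{R}$$
$$2\zeta(t)+4\nu<\delta.\tag{M}$$
We call $t\ge0$ *admissible* if it satisfies (R) and (M).

**Theorem 3.1 (IM Effect).** *Let Assumptions 3.1–3.3 and (S) hold.*

*(i) If $t=\eta\tau\ge t_\star$ satisfies (R), then for every $i$,*
$$\|F_{W_\tau}(x_i)-\mu_{g(i)}\|\le\zeta(t)+2\nu,\qquad \Big|\,\|x_i-F_{W_\tau}(x_i)\|-\|o_i\|\,\Big|\le\zeta(t)+2\nu+\varepsilon_c.\tag{1}$$

*(ii) If $t$ also satisfies (M), then $\mu_{g(i)}$ is the unique center nearest to $F_{W_\tau}(x_i)$ for every $i$, and every well-separated outlier $x_i$ satisfies*
$$\max_{j\notin\mathcal O}\|x_j-F_{W_\tau}(x_j)\|^2<\|x_i-F_{W_\tau}(x_i)\|^2.\tag{2}$$

*(iii) Suppose that some $t>t_\star$ is admissible. For all sufficiently small $\eta$, the integers*
$$T_1=\max\{1,\lceil t_\star/\eta\rceil\},\qquad T_2=\max\{\tau\in\mathbb N:\eta\tau\text{ is admissible}\}$$
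*satisfy $0<T_1<T_2$, and the conclusions of (i) and (ii) hold for all $\tau\in[T_1,T_2]$. With the other parameters fixed, $T_1$ is nonincreasing in $n_{\min}$, and depends on $\varepsilon_c,\widetilde R_0,\rho$ only through a logarithm. Likewise, $T_2$ is nondecreasing in $n_{\min}$ and $\delta$, and nonincreasing in $n_{\max},\varepsilon_c,\widetilde R_0$ and $\rho$.*

Taking the minimum over $i\in\mathcal O$ in (2) gives Corollary 3.2 of [1].

**Corollary 3.2 (Perfect separation).** *In the setting of (iii), if all outliers are well-separated, then throughout $[T_1,T_2]$ each outlier has a larger loss than each inlier.*

**Remark 3.1 (Relation to the Original Statement).** Kim and Kim give the full form of their Theorem 3.1 as Theorem A.11 and Corollary A.12 of [1]. There they assume $\eta T\ge t_\star$, together with (R) and (M) at $t=\eta T$, using the larger exponent $\kappa+L\widehat R_0$ in place of $\kappa$. They also require
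$$\eta\le\min\{\alpha^2/(8\beta^4),\ \alpha^2/(2L\beta^2\widehat R_0)\},$$
which implies (S) because $\alpha\le\beta$. Their conclusions are (i) and (ii), again with the larger exponent, so they follow from ours.

Part (iii) needs no additional hypothesis. If their conditions hold at even one iteration $T\ge1$, then our smaller exponent makes (R) and (M) strict at $\eta T$. By continuity, some $t>t_\star$ is admissible. Their normalization $\|x_i\|\le1$ is not needed.

## 4 Scope of the Separation Guarantee

### 4.1 A Limitation of the Original Hypotheses

The hypotheses of Theorem 3.1 can be met. For instance, let $\widetilde R_0=0$ and scale all perturbations and their bounds by a factor tending to zero. Then $t_\star$ is unchanged, while the left sides of (R) and (M) tend to zero for each fixed $t$. The hypotheses cannot, however, be met together with a large outlier.

**Proposition 4.1 (No Well-Separated Outliers).** *Under Assumptions 3.1–3.3, if (M) holds at some $t\ge t_\star$, then $\|o_i\|<\delta/2$ for all $i$.*

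By Remark 3.1, this also applies under the hypotheses of [1]. Thus (2) and Corollary 3.2 hold vacuously, both there and here. The content of the theorem lies in the bounds (1) and the recovery of the clusters.

The difficulty comes from the worst-case constants $s$ and $\ell_f$. Our lemmas use only that $s\ge\|X-\widetilde X\|$, and they control the outputs at the centers directly. They therefore give the following replacement.

**Corollary 4.2 (Separation under Local Contraction).** *Compute the constants with any $s\ge\|X-\widetilde X\|$. Let Assumptions 3.1–3.3 and (S) hold, and let $\eta\tau$ satisfy (R). Suppose that for some $\lambda\in[0,1)$,*
$$\|F_W(x_i)-F_W(\widetilde x_i)\|\le\lambda\|x_i-\widetilde x_i\|\qquad\text{for all }i\in[n],\ W\in\mathcal D.$$
*Then (2) holds for every outlier with $(1-\lambda)\|o_i\|>2\varepsilon_c+2\omega_\tau$, where*
$$\omega_\tau=\nu+\frac{e^{-\eta\alpha^2\tau/2}\widehat R_0+\beta\Delta(\eta\tau)}{\sqrt{n_{\min}}}.\tag{3}$$

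Both statements are proved in Appendix A.4.

### 4.2 A Worked Example

**Data and Model.** Let $p=H=3$, $A=I$ and $\phi(y)=y$. Take two clusters of size $m$, with centers $e_1/2$ and $e_2/2$. Every sample equals its center, except for one outlier $e_1/2+he_3$, where $0<h\le4/5$ is fixed. We may then use $\varepsilon_c=0$, $\rho=1/m$ and $\varepsilon_o=s=h$. Choose
$$W_0=\operatorname{diag}(1,9/10,0),\qquad R_{\rm loc}=1/2,\qquad \eta=1/(2m).$$
The Jacobian $J_c$ is constant, and Assumption 3.3 holds with $\alpha_c=\beta_c=1/2$ and $L_c=1/m$. Since $W_0e_3=0$, we may take $\lambda=1/2$.

**Results.** As $m\to\infty$,
$$\widehat R_0=\frac{\sqrt m}{20}+\sqrt2\,h,\qquad \frac{2\beta}{\alpha^2}\widehat R_0\to\frac15,\qquad \eta\kappa\to\frac18,\qquad \eta\gamma=O(m^{-1/2}).$$
Hence $\Delta(\eta\tau)\to0$ uniformly for $\tau\le\log m$. For large $m$, conditions (S) and (R) hold on this range, and $\omega_\tau=e^{-\tau/16}/20+o(1)$. Fix $\tau_0$ with $e^{-\tau_0/16}<5h$. Corollary 4.2 then separates the outlier for all $\tau_0\le\tau\le\log m$, once $m$ is large.

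For $h=4/5>\delta=1/\sqrt2$, the outlier is well-separated. For $h<1/20$, its initial error $h$ is smaller than the initial error $1/20$ of the second cluster, so the separation is produced by training.

**Need for a Condition on the Window.** Now take $h=4/5$ and $W_0=I$. Assumptions 3.1–3.3 hold for arbitrarily large $R_{\rm loc}$, but every loss is zero at every iteration, so (2) fails. Thus the conditions on $T$ in [1] must be counted among the regularity conditions of its main theorem, as they are in its full statement.

## 5 Concluding Remarks

We proved the IM theorem of Kim and Kim by following only the actual GD iterates. Splitting the residual lets one induction control both the fit at the centers and the distance from initialization. The same induction separates large outliers when the network contracts the sample perturbations near its initialization. It remains open to derive such a contraction from a random initialization, and to treat a trained decoder.

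## Appendix A: Theoretical Studies

Appendix A.1 shows that $\nabla\mathcal L$ is an inexact gradient for the problem of mapping each center to its cluster mean. Appendix A.2 contains the induction, and Appendix A.3 deduces Theorem 3.1. Assumptions 3.1–3.3 hold throughout.

### A.1 The Residual at the Cluster Centers

Let $m_k$ be the mean of the samples in $\Lambda_k$. Assumption 3.1 gives $\|m_k-\mu_k\|\le\nu$. Define
$$u(W)=\big(\sqrt{n_k}\,(F_W(\mu_k)-m_k)\big)_{k\in[K]}.$$
Its Jacobian is $G=\operatorname{diag}(\sqrt{n_k}I_p)\,J_c$. So on the convex set $\mathcal D$,
$$\alpha^2I\preceq GG^\top\preceq\beta^2I,\qquad G\text{ is }L\text{-Lipschitz},\qquad u\text{ is }\beta\text{-Lipschitz}.\tag{A.1}$$
Let $\widetilde r(W)=\mathcal F_W(\widetilde X)-X$. Expanding the squares around the cluster means gives
$$\|\widetilde r(W)\|^2=\|u(W)\|^2+V,\qquad V=\sum_i\|x_i-m_{g(i)}\|^2.\tag{A.2}$$
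In particular, $\|u(W_0)\|\le\|\widetilde r(W_0)\|\le\widetilde R_0+\|X-\widetilde X\|\le\widehat R_0$.

**Lemma A.1 (Gradient Error).** *If $W\in\mathcal D$, $b\ge0$ and $\|u(W)\|\le\|u(W_0)\|+b$, then*
$$\|\nabla\mathcal L(W)-G(W)^\top u(W)\|_F\le\gamma+\Delta_Jb.$$

*Proof.* The Jacobian $j(x)$ of $F_W(x)$ in $W$ is $U\mapsto AD_xUx$, where $D_x=\operatorname{diag}(\phi'(Wx))$. For a center $\mu$, write $D_xUx-D_\mu U\mu=D_xU(x-\mu)+(D_x-D_\mu)U\mu$. Assumption 3.2 and $\|W\|\le R_W$ then give, for every $x$,
$$\|F_W(x)-F_W(\mu)\|\le\ell_f\|x-\mu\|,\qquad \|j(x)-j(\mu)\|\le\ell_J\|x-\mu\|.\tag{A.3}$$

Let $r=\mathcal F_W(X)-X$, and let $J,\widetilde J$ be the Jacobians of $r,\widetilde r$. Summing squares in (A.3) and using $\|X-\widetilde X\|\le s$, we get $\|r-\widetilde r\|\le\ell_fs$ and $\|J-\widetilde J\|\le\Delta_J$. Also $\|\widetilde JU\|=\|GU\|$ for all $U$, so $\|J\|\le\beta+\Delta_J$.

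Differentiating (A.2) gives $\widetilde J^\top\widetilde r=G^\top u$. Since $y\mapsto\sqrt{y^2+V}$ is increasing and 1-Lipschitz for $y\ge0$, (A.2) also gives $\|\widetilde r\|\le\widehat R_0+b$. Therefore
$$\|\nabla\mathcal L-G^\top u\|_F=\|(J-\widetilde J)^\top\widetilde r+J^\top(r-\widetilde r)\|_F\le\Delta_J(\widehat R_0+b)+(\beta+\Delta_J)\ell_fs=\gamma+\Delta_Jb.\qquad\blacksquare$$

### A.2 Gradient Descent Dynamics on the Observed Inputs

Put
$$a_\tau=(1-\eta\alpha^2/2)^\tau\|u(W_0)\|,\qquad d_\tau=\Delta(\eta\tau).$$
From $e^{\eta\kappa}\ge1+\eta\kappa$ we have $d_{\tau+1}-d_\tau\ge\eta(\gamma+\kappa d_\tau)$.

**Lemma A.2 (Residual and Distance).** *If (S) holds and $\eta T$ satisfies (R), then for all $\tau\le T$ we have $W_\tau\in\mathcal D$ and*
$$\|W_\tau-W_0\|_F\le\eta\beta\sum_{l<\tau}a_l+d_\tau,\qquad \|u(W_\tau)\|\le a_\tau+\beta d_\tau.$$

*Proof.* We have $\eta\beta\sum_{l\ge0}a_l\le2\beta\widehat R_0/\alpha^2$. So by (R), any point that obeys the first bound for some $\tau\le T$ lies in $\mathcal D$.

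Both bounds hold at $\tau=0$. Assume them at some $\tau<T$, and write $G=G(W_\tau)$. By the second bound, we can split
$$u(W_\tau)=v+z,\qquad \|v\|\le a_\tau,\qquad \|z\|\le\beta d_\tau.$$
Let $W'=W_\tau-\eta G^\top v$. Then $\|W'-W_\tau\|_F\le\eta\beta a_\tau$, and Lemma A.1 with $b=\beta d_\tau$ gives
$$\|W_{\tau+1}-W'\|_F\le\eta\big(\gamma+\Delta_J\beta d_\tau+\|G^\top z\|_F\big)\le\eta(\gamma+\kappa d_\tau)\le d_{\tau+1}-d_\tau.\tag{A.4}$$
Hence both $W'$ and $W_{\tau+1}$ obey the first bound at $\tau+1$, and both lie in $\mathcal D$.

Taylor's formula, (A.1), (S) and $a_\tau\le\widehat R_0$ now give
$$
\begin{aligned}
\|u(W')\|&\le\|z\|+\|(I-\eta GG^\top)v\|+\tfrac L2(\eta\beta a_\tau)^2\\
&\le\beta d_\tau+(1-\eta\alpha^2)a_\tau+\tfrac12\eta\alpha^2a_\tau=a_{\tau+1}+\beta d_\tau.
\end{aligned}
$$
Since $u$ is $\beta$-Lipschitz, (A.4) yields $\|u(W_{\tau+1})\|\le a_{\tau+1}+\beta d_{\tau+1}$. $\blacksquare$

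### A.3 Main Results: Proof of Theorem 3.1

Whenever (S) holds and $\eta\tau$ satisfies (R), Lemma A.2 gives, for every $k$,
$$\|F_{W_\tau}(\mu_k)-\mu_k\|\le\|m_k-\mu_k\|+\frac{\|u(W_\tau)\|}{\sqrt{n_k}}\le\nu+\frac{e^{-\eta\alpha^2\tau/2}\widehat R_0+\beta\Delta(\eta\tau)}{\sqrt{n_{\min}}}.\tag{A.5}$$

(i) For $t=\eta\tau\ge t_\star$, the right side of (A.5) is at most $2\nu+\beta\Delta(t)$. By (A.3), replacing the input $\mu_{g(i)}$ by $x_i$ changes the output by at most $\ell_f(\varepsilon_c+\varepsilon_o)$. This proves the first bound in (1). The second follows from
$$x_i-F_{W_\tau}(x_i)=o_i+\xi_i+\big(\mu_{g(i)}-F_{W_\tau}(x_i)\big).$$

(ii) Condition (M) says that $\zeta(t)+2\nu<\delta/2$. By (1), each output is at distance less than $\delta/2$ from its own center, which is therefore the unique nearest one. Also by (1), every inlier has error below $\delta/2+\varepsilon_c$, and every well-separated outlier has error above $\delta/2+\varepsilon_c$.

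(iii) The function $\Delta$ increases to infinity, so the admissible times form a bounded interval starting at $0$. Let $t>t_\star$ be admissible, and let $\eta\le(t-t_\star)/2$ satisfy (S). Then $\eta(T_1+1)\le t_\star+2\eta\le t$, so $T_1<T_2$. Parts (i) and (ii) apply to every $\tau\in[T_1,T_2]$.

The claim about $T_1$ follows from $t_\star=2\log_+(\widehat R_0/\nu)/(n_{\min}\alpha_c^2)$. The quantities $\beta,\widehat R_0,\nu,\Delta(t),\zeta(t)$ are nondecreasing in $n_{\max},\varepsilon_c,\widetilde R_0,\rho$, and do not involve $n_{\min}$ or $\delta$. So increasing any of these four parameters can only shrink the admissible set. Increasing $n_{\min}$ relaxes (R), and increasing $\delta$ relaxes (M). This proves the claim about $T_2$. $\blacksquare$

### A.4 Note: Proofs for Section 4

These arguments are not needed for Theorem 3.1.

*Proof of Proposition 4.1.* Choose centers $\mu_a,\mu_b$ at distance $\delta$, and a unit vector $y\in\mathbb R^p$. Apply Assumption 3.3 at $W_0$ to the vector with block $y$ in position $a$, block $-y$ in position $b$, and zeros elsewhere. With (A.3), this gives
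$$\sqrt2\,\alpha_c\le\|(j(\mu_a)-j(\mu_b))^\top y\|_F\le\ell_J\delta.$$
Suppose that $\|o_i\|\ge\delta/2$ for some $i$. Then $\varepsilon_o\ge\delta/2$, and since $n\ge2n_{\min}$,
$$\Delta_J\ge\sqrt n\,\ell_J\delta/2\ge\sqrt{n/2}\,\alpha_c\ge\alpha.$$
An outlier exists, so $\rho n\ge1$. Thus $\widehat R_0\ge\varepsilon_o\ge\delta/2>2\nu$, where the last step uses (M). It follows that $\alpha^2t\ge\alpha^2t_\star\ge2\log2>1$, and hence
$$\zeta(t)\ge\beta t\,\Delta_J\widehat R_0\ge\alpha^2t\,\widehat R_0>\delta/2.$$
This contradicts (M). $\blacksquare$

*Proof of Corollary 4.2.* The bound (A.5) holds for any $s\ge\|X-\widetilde X\|$, and its right side is $\omega_\tau$. Since $W_\tau\in\mathcal D$, the triangle inequality gives, for every $i$,
$$\Big|\,\|x_i-F_{W_\tau}(x_i)\|-\|x_i-\widetilde x_i\|\,\Big|\le\lambda\|x_i-\widetilde x_i\|+\omega_\tau.$$
So each inlier has error at most $(1+\lambda)\varepsilon_c+\omega_\tau$, and an outlier $x_i$ has error at least $(1-\lambda)(\|o_i\|-\varepsilon_c)-\omega_\tau$. The latter exceeds the former when $(1-\lambda)\|o_i\|>2\varepsilon_c+2\omega_\tau$. $\blacksquare$
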